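# Exact Recovery of Deep Neural Network Classifiers by Shallow Students

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds in the teacher-student setting usually require a student at least as deep as the teacher, so that the approximation error vanishes. A classifier, however, only has to reproduce the sign of the teacher. We ask whether a ReLU network with one hidden layer can do this exactly for a deep ReLU teacher with random weights. The answer is governed by the data dimension $d$. For $d=2$ it is yes almost surely, whatever the depth and width of the teacher. This follows from a complete characterization of the polygonal regions that one hidden layer represents, which turns out to be purely local. For $d=3$ a shallow student almost surely exists near every point, but for an open set of teachers none exists globally. The obstruction is an integral identity that holds for shallow networks of every width and comes from the functional equation of Shannon entropy. For $d\ge4$ even local recovery fails with positive probability.

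## 1. Introduction

The benefit of depth in neural networks is mostly studied through the functions that they compute. In this respect one hidden ReLU layer is very restrictive: no width suffices to represent $\max\{0,x_1,x_2\}$ (Mukherjee and Basu, 2017). Classification asks for less. Its target is a set, and many different functions are nonnegative on the same set.

Hu, Shang and Cheng (2020) study classification when the difference of the two class densities is a ReLU network, called the teacher. They derive the rate $n^{-2/3}$, up to logarithms, for the empirical 0-1 loss minimizer, and support their noise condition by considering teachers with random weights. Their analysis needs the Bayes decision region to belong to the student class. They ensure this by taking the student at least as deep and wide as the teacher. They also argue that a smaller student suffices once it can form more linear pieces than the teacher has *active* pieces, namely those on which it crosses zero.

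This leads to the question of the present paper. *Is the decision region of a random deep teacher exactly the decision region of some student with one hidden layer?* One hidden layer is the only case at issue, since two always give zero approximation error (Appendix 6.3). We answer the question in every dimension, both globally and near a point.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| near every point | almost surely | almost surely | fails with positive probability |
| on the whole domain | almost surely | fails with positive probability | fails with positive probability |

The positive entries hold for every teacher architecture. The negative entries hold for Gaussian weights on every sufficiently wide architecture with at least two hidden layers. The width and weights of the student are unrestricted.

The difficulty is that a hidden unit bends a shallow network along an entire hyperplane. Wherever that hyperplane crosses a face of the decision boundary, other units must cancel the bend exactly, and those units cross further faces. In the plane we show that these cancellations can always be completed with finitely many units. In three dimensions they obey a conservation law. If a shallow network vanishes on five suitably placed flat patches, then a weighted sum of its integrals over ten connecting segments is zero. A teacher with two hidden layers can force every term of that sum to have the same sign.

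**Existing Works.** Cybenko (1989) shows that one hidden layer approximates decision regions up to a set of small measure. Exact classification has been studied for *threshold* units, for example by Gibson (1996). Brightwell, Kenyon and Paugam-Moisy (1997) show that for those units local conditions are insufficient already in the plane, in contrast with our result for ReLU units.

For ReLU networks, work on exact representation mainly concerns functions (Arora et al., 2018; Mukherjee and Basu, 2017; Hertrich et al., 2021), and its lower bounds do not apply to signs. The geometry of ReLU decision boundaries is studied by Zhang, Naitzat and Lim (2018), Grigsby and Lindsey (2022) and Piwek, Klukowski and Hu (2023). Lee, Mammadov and Ye (2024) classify convex polytopes with one hidden layer and use a second for more general regions. We know of no earlier characterization of the planar regions of shallow ReLU networks, and of no earlier obstruction to exact recovery that survives perturbation of all the teacher's weights. Classical tools are credited where they are used.

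**Notations.** We write $\sigma(t)=\max\{t,0\}$ and set $\operatorname{sgn}0=0$. Lebesgue measure is $\mathbb Q$. Piecewise linear functions are continuous and have finitely many pieces. For a function $a$ on a vector space, $\Delta_ha(u)=a(u+h)-a(u)$. Positive constants $c,C$ may change between lines.

## 2. Preliminary

### 2.1. Neural Network Setup

The teacher $f^*:\mathbb R^d\to\mathbb R$ is a fully connected ReLU network with $L^*$ hidden layers and an affine output. Its weights and biases form the vector $\Theta$. A hidden unit *vanishes* at $x$ if its pre-activation is zero there.

The student class $\mathcal S_N$ consists of the functions $c_0+\sum_{r\le N}c_r\sigma(w_r(x))$ with affine $w_r$. We call the members of $\mathcal S=\bigcup_N\mathcal S_N$ *shallow*. Equivalently, $\mathcal S$ is the vector space of finite sums
$$g=w_0+\sum_{r\ge1}c_r|w_r|,\qquad w_0,w_1,\ldots\text{ affine}.\tag{2.1}$$
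It contains $\psi\circ w$ for every affine $w$ and piecewise linear $\psi:\mathbb R\to\mathbb R$. Inspecting each term of (2.1) shows that, for $g\in\mathcal S$ and any point $v$,
$$u\mapsto g(v+u)-g(v-u)\quad\text{is linear for small }u.\tag{2.2}$$

### 2.2. Binary Classification

Let $\mathcal X=[-1,1]^d$. The joint distribution of $(x,y)$ has bounded densities $p$ on $\mathcal X\times\{1\}$ and $q$ on $\mathcal X\times\{-1\}$, and $p-q$ is a positive multiple of $f^*$. A function $g$ predicts the label $1$ on $G^g=\{g\ge0\}$. Its excess risk is
$$\mathcal E(g)=\int_{\mathcal X\cap(G^g\triangle G^{f^*})}|p-q|\,d\mathbb Q .$$

We say that $g$ *recovers* $f^*$ on $U$ if $\operatorname{sgn}g=\operatorname{sgn}f^*$ at every point of $U$. It *weakly recovers* $f^*$ on $U$ if, almost everywhere on $U$, we have $g\ge0$ where $f^*>0$ and $g<0$ where $f^*<0$. Weak recovery on $\mathcal X$ is equivalent to $\mathcal E(g)=0$. Our positive results give recovery, and our negative results exclude even weak recovery.

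## 3. Teacher-Student Framework for Exact Recovery

### 3.1. Recovery on the Whole Domain

We consider random teachers under the following assumption.

**(R)** The architecture is fixed and $\Theta$ has a Lebesgue density.

Such a teacher has a simple form near its decision boundary. The next lemma is a transversality statement in the spirit of Grigsby and Lindsey (2022), and is proved in Appendix 6.1.

**Lemma 3.1.** *Under (R), the following holds almost surely at every zero $v$ of $f^*$. The number $k$ of hidden units vanishing at $v$ is at most $d-1$. There are linearly independent affine functions $u_0,\ldots,u_k$, vanishing at $v$, such that near $v$*
$$f^*=u_0+\sum_{i=1}^kc_i\sigma(z_i),\qquad z_i=u_i+\sum_{j<i}l_{ij}\sigma(z_j).$$
*If $k=2$, then $c_1$, $c_2$ and $c_1+c_2l_{21}$ are nonzero.*

A *polygonal region* $G\subset\mathbb R^2$ is a finite union of closed convex polygons, possibly unbounded, with nonempty interiors. Let $s_G$ equal $1$ in the interior of $G$, $0$ on $\partial G$, and $-1$ outside $G$. The following theorem determines which of these regions are shallow.

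**Theorem 3.2.** *Let $d=2$ and let $G$ be a polygonal region. The following are equivalent.*

1. *Some $g\in\mathcal S$ satisfies $\operatorname{sgn}g=s_G$ on a neighborhood of $\mathcal X$.*
2. *Every point of $\mathcal X$ has a neighborhood on which some $g\in\mathcal S$ satisfies $\operatorname{sgn}g=s_G$.*
3. *For every $v\in\partial G\cap\mathcal X$ there is a linear function $\lambda$ such that, for all small $u$,*
$$\begin{aligned}\lambda(u)>0&\quad\text{if }s_G(v+u)>s_G(v-u),\\ \lambda(u)=0&\quad\text{if }s_G(v+u)=s_G(v-u)=0.\end{aligned}\tag{3.1}$$

Condition (3.1) needs checking only at the vertices of $G$, where it is a linear feasibility problem in two unknowns. It fails, for example, when three lines through $v$ bound six sectors with alternating labels. At a vertex with only two edges, statement 2 holds with $g=\pm\min\{\ell,\ell'\}$ for affine $\ell,\ell'$. Hence every region bounded by disjoint simple polygons is shallow, however nested or winding the polygons are.

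**Corollary 3.3.** *Let $d=2$. Under (R), almost surely there is a finite $N^*$ such that some $g\in\mathcal S_{N^*}$ recovers $f^*$ on $\mathcal X$. For $N\ge N^*$ and $n\ge2$ i.i.d. observations, the empirical 0-1 loss minimizer $\hat g_n$ over $\mathcal S_N$ satisfies*
$$\mathbb E\,\mathcal E(\hat g_n)\le C\Big(\frac{N\log n}{n}\Big)^{2/3},$$
*where the expectation is over the sample and $C$ depends only on $p,q$.*

The proof is in Appendix 6.2. In the plane, then, a shallow student of constant width attains the rate of Hu, Shang and Cheng (2020) against a random teacher of any depth. Exact recovery breaks down in the next dimension.

**Theorem 3.4.** *Let $d=3$. There is a constant $N_0$ with the following property. For every architecture with $L^*\ge2$ and all hidden widths at least $N_0$, there is a nonempty open set of parameters $\Theta$ for which no $g\in\mathcal S$ weakly recovers $f^*$ on $\mathcal X$.*

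**Remark (Active Pieces).** Each of these teachers has finitely many active pieces, while the number of pieces available to $\mathcal S_N$ is unbounded in $N$. For students with one hidden layer, a comparison of piece counts therefore cannot guarantee zero approximation error.

### 3.2. Proof of Theorem 3.2

We construct the student first near the vertices, then on the lines carrying the edges, and finally between those lines. We begin with the tool for the last step.

**Lemma 3.5.** *Let $\ell_1,\ldots,\ell_m$ be affine, $P=\prod_j\ell_j$ and $\delta=\min_j|\ell_j|$. If $\varphi$ is continuous on a compact set $\mathcal Y$ and $\varepsilon>0$, then some $g\in\mathcal S$ satisfies $|g-P\varphi|\le\varepsilon\delta$ on $\mathcal Y$.*

*Proof.* Since $|P|\le C\delta$ on $\mathcal Y$, the Weierstrass theorem and linearity reduce the claim to a monomial $\varphi$. Then $P\varphi=v_1\cdots v_K$, where the affine factors $v_k$ include every $\ell_j$. By polarization,
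$$v_1\cdots v_K=\frac1{K!}\sum_{S\subset\{1,\ldots,K\}}(-1)^{K-|S|}\Big(\sum_{k\in S}v_k\Big)^K .$$
Define $g$ by replacing the $K$th power with a piecewise linear interpolant $\psi$. For a fine mesh, $\psi(t)-t^K$ has an arbitrarily small Lipschitz constant $\eta$ on the relevant interval. Pairing the sets $S$ that differ only in the index $k$ gives $|g-P\varphi|\le2^K\eta|v_k|$ for every $k$. ∎

The next lemma is the core of the proof. Isolating one term of a sum by finite differences is a classical device for ridge functions (Pinkus, 2015). Interpolation on lines by ridge functions with *fixed* directions can fail (Ismailov and Pinkus, 2013). Here the directions are free, and the homogeneity of ReLU plays a central role.

**Lemma 3.6.** *Let $\mathcal Y$ be a closed square, and let $\Gamma_j=\mathcal Y\cap\{\ell_j=0\}$, $j\le m$, come from distinct lines meeting its interior. Put $\Gamma=\bigcup_j\Gamma_j$, and let $Z$ consist of the endpoints and pairwise intersections of these segments. Let $\tau$ be piecewise linear on $\Gamma$, and suppose that near each $z\in Z$ it is the restriction of an affine function $A_z$. Then some $g\in\mathcal S$ equals $\tau$ on $\Gamma$ and equals $A_z$ in a neighborhood of each $z\in Z$.*

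*Proof.* Choose linear coordinates $y_1,y_2$ that are each injective on $Z$. With suitable piecewise linear $\psi_1,\psi_2$, the network $\psi_1(y_1)+\psi_2(y_2)$ equals $A_z$ near every $z$. Subtracting it, we may assume that all $A_z=0$. By linearity we may also assume that $\tau$ is compactly supported in one component $I$ of $\Gamma_1\setminus Z$.

*Step 1: duality.* Call an affine function $w$ *generic* if it has no zero in $Z$. Send each linear combination of functions $|w|$, with $w$ generic, to the list of its restrictions to the $\Gamma_j$ and its affine germs at the points of $Z$. Suppose that $(\tau,0,\ldots,0)$ is not in the image of this linear map. Then there are linear functionals $\Phi_j$ on the piecewise linear functions on $\Gamma_j$, and $\Phi_z$ on the affine functions, such that $\Phi_1(\tau)\ne0$ and
$$\sum_j\Phi_j(|w|)+\sum_{z\in Z}\operatorname{sgn}(w(z))\,\Phi_z(w)=0\qquad\text{for all generic }w.\tag{3.2}$$
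No continuity of the $\Phi_j$ is assumed.

Let $U$ be the two-dimensional space of affine functions on $\Gamma_1$, and put $a(u)=\Phi_1(|u|)$ for $u\in U$. Call $u$ generic if it has no zero in $Z\cap\Gamma_1$. The function $a$ is positively homogeneous. It is locally linear on the open set $O$ of those $u$ that have no zero on $\Gamma_1$. We shall show that it is linear near every generic $u$.

*Step 2: a difference equation.* For $j\ge2$, the $j$th term of (3.2) is annihilated by a difference along $\ell_j$. The term indexed by $z$ is annihilated by two differences along any affine function vanishing at $z$. We choose that function to be nonconstant on $\Gamma_1$ if $z\in\Gamma_1$, and a nonzero constant on $\Gamma_1$ otherwise.

Restricted to $\Gamma_1$, these directions span distinct one-dimensional subspaces $V_1,\ldots,V_r$ of $U$. The two endpoints of $\Gamma_1$ ensure that $r\ge2$. Each $V_i$ is spanned by a function that either lies in $O$ or vanishes at a point of $Z\cap\Gamma_1$.

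Let $K=m+2|Z|$, and let $D_i$ denote any product of $K$ differences with steps in $V_i$. Applying the corresponding differences to (3.2) gives
$$D_1\cdots D_r\,a(u)=0\tag{3.3}$$
whenever all arguments of $a$ in this expression are generic. Zeros in $Z\setminus\Gamma_1$ are avoided by adding a suitable multiple of $\ell_1$ to an affine extension of $u$.

*Step 3: any one direction can be omitted.* Fix a generic $u$ and an index $i$. The line $u+V_i$ meets $O$. This is clear if $V_i$ is spanned by an element of $O$. Otherwise its generator vanishes at some $z\in Z\cap\Gamma_1$, and the line contains the nonzero constant $u(z)$.

We can therefore choose $v\in V_i$ and an integer $n\ge0$ such that $u+kv$ is generic for $0\le k<n$ and lies in $O$ for $n\le k<n+K$. It suffices to take $v$ small, correctly oriented, and outside a countable set.

Let $B=\prod_{j\ne i}D_j$ have sufficiently small steps, and let $u'$ be close to $u$. By (3.3), the sequence $Ba(u'+kv)$, $0\le k<n+K$, has vanishing $K$th differences. Its last $K$ terms are zero, because $a$ is locally linear on $O$ and $B$ has at least two factors. So the whole sequence vanishes. Thus, for every $i$ and all small steps,
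$$\Big(\prod_{j\ne i}D_j\Big)a=0\quad\text{near }u.\tag{3.4}$$

*Step 4: all differences of high order vanish.* For small $h\in U$, expand $\Delta_h^{rK}$ one factor at a time. In a given term, call $V_i$ *deficient* if fewer than $K$ of the processed factors have been assigned to it. As long as two directions are deficient, write $h=h'+h''$ along those two and use
$$\Delta_ha(\cdot)=\Delta_{h'}a(\cdot)+\Delta_{h''}a(\cdot+h').$$
After at most $rK$ rounds, each term has at most one deficient direction. By (3.4), $\Delta_h^{rK}a=0$ near $u$ for all small $h$.

*Step 5: homogeneity.* By Step 4, for $u_1,u_2$ near $u$ there is a polynomial $R$ such that $a((1-t)u_1+tu_2)=R(t)$ for all rational $t\in[0,1]$. Apply the same statement to $u_1$ and $\rho u_2$, where $\rho\ne1$ is rational and close to $1$. By homogeneity,
$$(1-t+\rho t)\,R\Big(\frac{\rho t}{1-t+\rho t}\Big)$$
is a polynomial in $t$. If $\deg R\ge2$, this expression has a pole. Hence $\deg R\le1$, and $a$ preserves midpoints near $u$.

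For real $\alpha,\beta$ near $1/2$, it follows that
$$a(\alpha u_1+\beta u_2)=\tfrac12a(2\alpha u_1)+\tfrac12a(2\beta u_2)=\alpha a(u_1)+\beta a(u_2).$$
Taking $u_1,u_2$ linearly independent with midpoint $u$ shows that $a$ is linear near $u$.

Finally, let $t$ be an affine coordinate on $\Gamma_1$. The function $s\mapsto\Phi_1(|t-s|)$ is locally affine on $I$, hence affine. Since $\tau$ is compactly supported in $I$, we have $\tau=\sum_kc_k|t-s_k|$ with $s_k\in I$ and $\sum c_k=\sum c_ks_k=0$. Therefore $\Phi_1(\tau)=0$, a contradiction. ∎

It remains to construct local models that do not interfere with one another.

**Lemma 3.7.** *Suppose that (3.1) holds at $v\in\partial G$, and let $Z$ be a finite set. There is $g_v\in\mathcal S$, positively homogeneous about $v$, that has sign $s_G$ near $v$ and is affine near each point of $Z\setminus\{v\}$.*

*Proof.* Take $v=0$, and let $s$ be the function that is constant on open rays and agrees with $s_G$ near $0$. We seek $g_v=\lambda+E$ with $E$ even, positively homogeneous and piecewise linear. The requirements are
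$$\operatorname{sgn}(E(u)+\lambda(u))=s(u),\qquad\operatorname{sgn}(E(u)-\lambda(u))=s(-u).\tag{3.5}$$

Mark finitely many lines through $0$, at least two, including those that contain a boundary ray or another point of $Z$. For a vector $e$ spanning a marked line, we choose $E$ linear on a thin cone about $e$ and extend it evenly. If $s(e)=0$, let $\nu$ be a linear function that has sign $s$ near $e$. After replacing $e$ by $-e$ if necessary, there are three cases.

- If $s(e)$ and $s(-e)$ are nonzero, (3.1) shows that (3.5) allows a nonempty open interval of values $E(e)$. Any linear $E$ with such a value works near $e$.
- If $s(e)=0\ne s(-e)$, take $E=\nu-\lambda$. By (3.1), $-2\lambda(e)$ has sign $s(-e)$, so (3.5) holds near $e$.
- If $s(e)=s(-e)=0$, then $\lambda=b\nu$ for some real $b$. If $s(-u)=s(u)$ near $e$, take $E=(|b|+1)\nu$. Otherwise (3.1) gives $b>0$, and we take $E=0$.

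On each sector between the thin cones, interpolate $E$ linearly. There (3.5) consists of two strict linear inequalities, which hold on the bounding rays and hence throughout.

Since $E$ is even, subtracting a multiple of $|w|$ removes its bend along a whole line $\{w=0\}$. Removing all bends leaves an even linear function, which is zero. So $E\in\mathcal S$, and $E$ bends along no marked line. ∎

*Proof of Theorem 3.2.* Statement 1 implies statement 2, and statement 2 implies statement 3 by (2.2). Assume statement 3 and write $s=s_G$.

Choose a slightly larger square $\mathcal Y$ that contains no further vertex of $G$, and such that every line carrying an edge either misses $\mathcal Y$ or meets its interior. Let $\{\ell_j=0\}$ be the lines of the second kind. If there are none, a constant $g$ suffices. Otherwise use the notation of Lemmas 3.5 and 3.6.

Condition (3.1) is automatic in the interior of an edge. So Lemma 3.7 gives $g_z$ for every $z\in Z\cap\partial G$. For the other $z\in Z$, put $g_z\equiv s(z)$. Since $s$ is constant on each component of $\Gamma\setminus Z$, there is a piecewise linear $\tau_0$ on $\Gamma$ that has sign $s$ and equals $g_z$ near each $z$.

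Apply Lemma 3.6 to $\tau_0-\sum_zg_z$, taking $A_z$ to be the germ of $-\sum_{z'\ne z}g_{z'}$, and add back $\sum_zg_z$. This gives $g_0\in\mathcal S$ that has sign $s$ on $\Gamma$ and equals $g_z$ near each $z$.

Consider the compact set $T=Z\cup(\Gamma\setminus\partial G)$. We have $sg_0\ge c\delta$ on some neighborhood $W$ of $T$. This follows from continuity at points off $\partial G$, and from $|g_z|\ge c\operatorname{dist}(\cdot,\partial G)$ near $z\in Z\cap\partial G$. Also $sg_0\ge-C\delta$ on $\mathcal Y$, because $sg_0$ is Lipschitz and is nonnegative on $\Gamma$.

Across each component of $\Gamma\setminus T$, both $s$ and $P$ change sign. Hence
$$\varphi=s\cdot\operatorname{sgn}(P)\cdot\operatorname{dist}(\cdot,T)$$
extends continuously from $\mathcal Y\setminus\Gamma$ to $\mathcal Y$, and $sP\varphi\ge0$. Away from $Z$ at most one factor of $P$ is small, so $sP\varphi\ge c\delta$ on $\mathcal Y\setminus W$. For large $M$ we conclude that $s(g_0+MP\varphi)\ge c\delta$ on all of $\mathcal Y$.

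By Lemma 3.5, some $g_1\in\mathcal S$ satisfies $|g_1-MP\varphi|\le c\delta/2$. Then $g_0+g_1$ has sign $s$ off $\Gamma$, and it equals $g_0$ on $\Gamma$. ∎

### 3.3. Proof of Theorem 3.4

We first set up the identity behind the obstruction. Let $\ell_1,\ldots,\ell_5$ span the affine functions on $\mathbb R^3$ and satisfy $\sum_k\ell_k=0$. Put $\Pi_i=\{\ell_i=0\}$ and $\Gamma_{ij}=\Pi_i\cap\Pi_j$. Every affine $w$ can be written as $\sum_kw^{(k)}\ell_k$, with coefficients that are unique up to a common additive constant.

Write $1=\sum\alpha_k\ell_k$ and $x_3=\sum\beta_k\ell_k$. We call the five planes *admissible* if

- no three of the points $(\alpha_k,\beta_k)$ are collinear, and
- for every $t\in[0,6]$, the five numbers $\beta_k-t\alpha_k$ are distinct.

The first condition says that $1,x_3,\ell_i,\ell_j$ are independent. So $\Gamma_{ij}$ has exactly one point $x_{ij}(t)$ at each height $x_3=t$. The second says that no three planes meet at a height in $[0,6]$.

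Admissible planes exist. Choose an isomorphism from $\mathbb R^5/\mathbb R(1,\ldots,1)$ to the affine functions that sends $(k)_{k\le5}$ to $1$ and $(-k^2)_{k\le5}$ to $x_3$. Let $\ell_k$ be the image of the $k$th unit vector. Admissibility also persists under small perturbations of the planes, after a small rescaling that restores $\sum\ell_k=0$.

Let $h(t)=t\log|t|$, with $h(0)=0$. For $i\ne j$ define
$$H_{ij}(w)=\sum h\big(w^{(k)}-w^{(l)}\big),$$
summing over the three triples $(k,l,m)$ for which $(i,j,k,l,m)$ is an even permutation. The three arguments of $h$ add up to zero and depend only on the restriction of $w$ to $\Gamma_{ij}$. Since $h$ is odd,
$$H_{ij}(\rho w)=\rho H_{ij}(w)\ \ (\rho\in\mathbb R),\qquad H_{ji}=-H_{ij},\qquad\sum_{j\ne i}H_{ij}=0.\tag{3.6}$$
For the last identity, pair $(i,j,k,l,m)$ with $(i,m,l,k,j)$. This identity is the four-term functional equation of Shannon entropy in homogeneous form (Aczél and Daróczy, 1975; Cathelineau, 1988).

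Put $\eta_{ij}(t)=H_{ij}(x_3-t)$. Then $\eta_{ij}=h(r_1)+h(r_2)+h(r_3)$, where the $r_k$ are affine in $t$ and have sum zero. Thus
$$\eta_{ij}''=\sum_{k=1}^3\frac{(r_k')^2}{r_k}=-\frac{(r_1r_2'-r_1'r_2)^2}{r_1r_2r_3}.$$
The two admissibility conditions make the numerator and the denominator nonzero on $[0,6]$. For $i<j$, let $s_{ij}=s_{ji}\in\{\pm1\}$ be the sign of $\eta_{ij}''$ there.

**Lemma 3.8 (Entropy Identity).** *Let the planes be admissible. Suppose that, for each $i$, the network $g\in\mathcal S$ vanishes on a relatively open convex set $P_i\subset\Pi_i$ containing the four points $x_{ij}(i)$, $j\ne i$. Then*
$$\sum_{i<j}\int_i^jg(x_{ij}(t))\,\eta_{ij}''(t)\,dt=0.\tag{3.7}$$

*Proof.* Write $g$ as in (2.1). Choose $t_i$ close to $i$ so that no $w_r$ vanishes at $b_{ij}=x_{ij}(t_i)\in P_i$ unless it vanishes on all of $\Gamma_{ij}$. In the latter case $H_{ij}(w_r)=0$. Define
$$a_i(w)=\sum_{j\ne i}\operatorname{sgn}(w(b_{ij}))\,H_{ij}(w).$$
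This depends only on the restriction of $w$ to $\Pi_i$, and $a_i(\rho w)=|\rho|a_i(w)$.

We claim that $\sum_rc_ra_i(w_r)=0$. If $w_r$ does not take both signs on $P_i$, then $a_i(w_r)=0$ by (3.6). Group the remaining units by their zero line in $\Pi_i$. Within a group, $w_r=\rho_rw$ on $\Pi_i$ for a common $w$. Since $g$ is affine on $P_i$, we have $\sum c_r|\rho_r|=0$ over the group. This proves the claim.

Summing over $i$ and using $H_{ji}=-H_{ij}$ gives
$$\sum_{i<j}\sum_rc_r\big[\operatorname{sgn}w_r(b_{ji})-\operatorname{sgn}w_r(b_{ij})\big]H_{ij}(w_r)=0.\tag{3.8}$$
A term can be nonzero only if $w_r(x_{ij}(t))=\rho(t-\theta)$ with $\rho\ne0$ and $t_i<\theta<t_j$. It then equals $2c_r|\rho|\eta_{ij}(\theta)$. Here $2c_r|\rho|$ is the contribution of unit $r$ to the jump in slope of $g\circ x_{ij}$ at $\theta$. So (3.8) reads
$$\sum_{i<j}\int_{t_i}^{t_j}\eta_{ij}\,d(g\circ x_{ij})'=0 .$$
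Each $g\circ x_{ij}$ vanishes near both ends of its interval. Integrating by parts twice gives (3.7). ∎

For $i<j$, let $S_{ij}=S_{ji}$ be the segment $x_{ij}([i,j])$. These ten segments are pairwise disjoint. The identity suggests the following condition on a teacher.

**(E)** There are admissible planes and open convex sets $U_1,\ldots,U_5$, with all $U_i$ and $S_{ij}$ in the interior of the domain, such that:

- $U_i$ contains the four points $x_{ij}(i)$, and $f^*$ is a nonzero multiple of $\ell_i$ on $U_i$;
- $S_{ij}$ is covered by $\overline U_i$, $\overline U_j$ and $\{s_{ij}f^*>0\}$, and it meets the last of these sets.

**Lemma 3.9.** *Under (E), no $g\in\mathcal S$ weakly recovers $f^*$ on the domain.*

*Proof.* Suppose that $g$ does. By continuity, $g\ge0$ where $f^*>0$ and $g\le0$ where $f^*<0$. So $g$ vanishes on $P_i=U_i\cap\Pi_i$ and on its closure $\overline U_i\cap\Pi_i$. Every integrand in (3.7) is then nonnegative. Hence $g=0$ on all ten segments.

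Fix $j\ge2$. Choose $x\in S_{1j}$ with $s_{1j}f^*(x)>0$, at which only those units of $g$ vanish that vanish on all of $\Gamma_{1j}$. On $\Pi_1$ these units add up to a multiple of $|\ell_j|$. That multiple is zero, because $\Gamma_{1j}$ crosses $P_1$. Near $x$, the restriction of $g$ to $\Pi_1$ is therefore affine. It vanishes at $x$ and does not change sign, so it is identically zero near $x$.

Around almost every point of this piece of $\Pi_1$, we thus have $g=b\ell_1+\kappa|\ell_1|$ for some $b$. Here $\kappa|\ell_1|$ is the sum of the units in (2.1) with $w_r$ proportional to $\ell_1$, so $\kappa$ does not depend on $j$. If $s_{1j}=1$, then $g\ge0$ on both sides of $\Pi_1$, and $\kappa\ge0$. If $s_{1j}=-1$, then $g<0$ almost everywhere on both sides, and $\kappa<0$. Both cases occur, since $\sum_j\eta_{1j}''=0$ by (3.6). This is a contradiction. ∎

*Proof of Theorem 3.4.* Fix admissible planes. We work in a cube large enough for the construction and identify it with $\mathcal X$ by an affine map. We build a teacher whose units do not cut the five patches, so that the patches stay flat under perturbation.

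*Step 1: the patches.* Choose a filled ellipse $Q_i\subset\Pi_i\cap\{|x_3-i|\le1/4\}$ with the four points $x_{ij}(i)$ in its relative interior. Put $Q=\bigcup_iQ_i$. The segment $S_{ij}$ leaves $Q_i$ at a point $e_{ij}$, and it misses $Q_k$ for $k\ne i,j$.

The tangent line at $e_{ij}$ gives an affine function $a_{ij}$ that vanishes at $e_{ij}$ and is negative on the rest of $Q_i$. It increases strictly along $S_{ij}$ in the direction away from $Q_i$. Let
$$d_i=\sigma(x_3-i-\tfrac12)+\sigma(i-\tfrac12-x_3).$$
This function is zero near $Q_i$ and at least $1/4$ on the other ellipses. For large $M$ define
$$f_0=\sum_{i=1}^5\Big[\sigma(1+\ell_i-Md_i)-\sigma(1-Md_i)+\sum_{j\ne i}s_{ij}\,\sigma(a_{ij}-Md_i)\Big].$$

This is a network with two hidden layers. Its first layer consists of the ten units defining the $d_i$, and three units that are positive on the whole cube and carry $x$. Near $Q_i$ we have
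$$f_0=\ell_i+\sum_{j\ne i}s_{ij}\sigma(a_{ij}).$$
Exactly one hidden unit vanishes at each $e_{ij}$, and none vanishes elsewhere on $Q$. Let $Q_i^+$ be the closed $\varepsilon$-neighborhood of $Q_i$ and $Q^+=\bigcup_iQ_i^+$. For small $\varepsilon$, we have $s_{ij}f_0>0$ on $S_{ij}\cap(Q^+\setminus Q)$.

*Step 2: the signs along the segments.* Let $S=\bigcup S_{ij}$. Let $\mathcal U$ be the span of the second-layer units $\sigma(\gamma)$, built on the same first layer, that have $\gamma<0$ on $Q^+$. We claim that its uniform closure $\overline{\mathcal U}$ on $S$ contains every continuous function with compact support in $S\setminus Q^+$. The argument is differentiation in the weights, as in Strichartz (1982) and Leshno et al. (1993).

Given $x\in S\setminus Q^+$, choose $i$ with $d_i(x)=0$, and an affine $a$ that is positive at $x$ and negative on $Q_i^+$. For large $M'$, the function $\gamma=a-M'd_i$ is positive at $x$ and negative on $Q^+$. By a partition of unity, it suffices to treat functions with compact support in $\{\gamma>0\}$ for one such $\gamma$.

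Let $\psi$ be smooth and zero on $(-\infty,0]$, so that $\psi(y)=\int_0^\infty\psi''(b)\sigma(y-b)\,db$. Then $\psi(\gamma+tw)\in\overline{\mathcal U}$ for affine $w$ and small $|t|$. Differentiating $k$ times at $t=0$ gives $\psi^{(k)}(\gamma)w^k\in\overline{\mathcal U}$.

For each $k$, choose $\psi$ so that $\psi^{(k)}$ is one fixed function $\chi$ that is positive on $(0,\infty)$. Powers of affine functions span the polynomials. So $\overline{\mathcal U}$ contains $\chi(\gamma)$ times every polynomial, and the Weierstrass theorem proves the claim.

The set of points of $S_{ij}\setminus Q$ where $s_{ij}f_0\le0$ is compact and disjoint from $Q^+$. By the claim, there is $f_1\in\mathcal U$ such that $f=f_0+f_1$ has sign $s_{ij}$ on the compact set $S_{ij}\setminus\operatorname{int}Q^+$, for all $i<j$. Since $f_1=0$ on $Q^+$, the function $f$ has this sign on all of $S_{ij}\setminus Q$. None of the added units vanishes on $Q$.

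To obtain a wider architecture, add units with zero weights and bias $-1$. To obtain a deeper one, carry $f+C$ through units that are positive on the whole cube.

*Step 3: perturbation.* Let $f^*$ have parameters close to those of $f$. The signs of the pre-activations of $f$ are nonzero and constant on the connected set $Q_i\setminus\{e_{ij}:j\ne i\}$. Let $U_i$ be the open convex subset of the cube on which the pre-activations of $f^*$ have these signs. It contains the four points $x_{ij}(i)$ and a fixed neighborhood of each.

On $U_i$, the teacher $f^*$ is an affine function $\ell_i^*$ close to $\ell_i$. The planes $\{\ell_i^*=0\}$ are admissible, with the same signs $s_{ij}$ and with segments $S_{ij}^*$ close to $S_{ij}$.

In a fixed small ball about $e_{ij}$, only one unit can vanish. There $f^*=\ell_i^*+c^*\sigma(a^*)$, with $c^*$ close to $s_{ij}$ and an affine $a^*$ close to $a_{ij}$. A point of $S_{ij}^*$ in this ball lies in $\overline U_i$ if $a^*\le0$, and satisfies $s_{ij}f^*>0$ otherwise. The same holds at $e_{ji}$.

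Outside these two balls, the segment consists of three compact parts. By continuity they lie in $U_i$, in $\{s_{ij}f^*>0\}$ and in $U_j$, respectively. Thus every sufficiently close $f^*$ satisfies (E), and Lemma 3.9 completes the proof. ∎

## 4. Recovery near a Point

In this section the student may depend on the point of interest. The next theorem shows that the failure in Theorem 3.4 is a global phenomenon.

**Theorem 4.1.**

1. *Let $d\le3$. Under (R), almost surely every point has a neighborhood on which some $g\in\mathcal S$ recovers $f^*$.*
2. *Let $d\ge4$, $L^*\ge2$, and let all hidden widths be at least $6$. For a nonempty open set of parameters, there is an interior point of $\mathcal X$ such that no $g\in\mathcal S$ weakly recovers $f^*$ on any neighborhood of it.*

Almost every teacher in the open set of Theorem 3.4 is therefore recoverable near each point but not on $\mathcal X$. In particular, the equivalence of statements 1 and 2 in Theorem 3.2 is false for $d=3$.

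### 4.1. Proof of Theorem 4.1

*Part 1.* Off the zero set of $f^*$, a constant suffices. At a zero with $k\le1$ in Lemma 3.1, the teacher is itself locally shallow. It remains to treat $d=3$ and $k=2$. In the coordinates $(u_1,u_2,u_0)$, the teacher agrees near the origin with
$$F=u_0+c_1\sigma(u_1)+c_2\sigma(u_2+l\sigma(u_1)).$$

The zero set $K$ of $F$ is a graph over the $(u_1,u_2)$-plane. Its complement has two components, on which $F$ has opposite signs. The set $K$ is the union of the four planar cones spanned by cyclically consecutive vectors among
$$e_1=(1,-l,-c_1),\quad e_2=(0,1,-c_2),\quad e_3=(-1,0,0),\quad e_4=(0,-1,0).$$
These vectors span $\mathbb R^3$. Up to scale, their only linear relation is
$$c_2e_1-c_1e_2+c_2e_3-(c_1+c_2l)e_4=0,$$
and all four coefficients are nonzero by Lemma 3.1.

If the coefficients have the same sign, rescale the $e_i$ by positive factors so that they sum to zero. In suitable linear coordinates $y$ they become $(1,0,1)$, $(0,1,-1)$, $(-1,0,1)$ and $(0,-1,-1)$. Then $K=\{y_3=|y_1|-|y_2|\}$, and one of the shallow networks $\pm(y_3-|y_1|+|y_2|)$ recovers $F$.

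Otherwise, $0$ is not in the convex hull of the $e_i$. Choose linear coordinates with $y_3(e_i)>0$ for all $i$. Then $K$ is the cone over a simple quadrilateral in the plane $\{y_3=1\}$, contained in some open square $(-R,R)^2$. Replacing $F$ by $-F$ if necessary, assume that $F$ is negative outside the quadrilateral.

By Theorem 3.2, a shallow network recovers $F(\cdot,\cdot,1)$ on $[-2R,2R]^2$. Multiply each of its biases by $y_3$. This gives a positively homogeneous $g_0\in\mathcal S$ that recovers $F$ on the cone over that square. The shallow network
$$g_1=\sum_{i=1,2}\big[\sigma(y_i-Ry_3)+\sigma(-y_i-Ry_3)\big]$$
vanishes on the cone over $[-R,R]^2$ and is positive elsewhere. By compactness of the unit sphere, $g_0-Mg_1$ recovers $F$ on $\mathbb R^3$ for large $M$.

*Part 2.* Consider
$$f=x_4-2|x_1|-|x_3|+\big|x_2+|x_1|\big|.$$
Realize each of $|x_1|$, $|x_3|$ and the outer absolute value with one unit, using $|t|=2\sigma(t)-t$. Carry the remaining terms through units that are positive on $\mathcal X$. This needs widths $6$ and $2$, and larger architectures are filled as in Section 3.3.

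For all nearby parameters, only those three units can vanish on $\mathcal X$. Hence
$$f^*=u_4+c_1|u_1|+c_3|u_3|+\big|u_2+l_1|u_1|+l_3|u_3|\big|,$$
where each $u_i$ is affine and close to $x_i$, and $(c_1,c_3,l_1,l_3)$ is close to $(-2,-1,1,0)$. Use $(u_1,\ldots,u_4,x_5,\ldots,x_d)$ as coordinates. Their origin is an interior point of $\mathcal X$.

Since $c_1<-|l_1|$ and $c_3<-|l_3|$, substitution shows that $f^*$ vanishes near the origin on the lines spanned by
$$(\pm1,c_1,0,l_1,0,\ldots,0)\qquad\text{and}\qquad(0,c_3,\pm1,l_3,0,\ldots,0).$$
It also vanishes on the last $d-4$ coordinate axes. Together these lines span $\mathbb R^d$, because $c_1l_3\ne c_3l_1$.

Suppose that $g\in\mathcal S$ weakly recovers $f^*$ near the origin. The teacher changes sign at each of its zeros, so $g$ vanishes on these lines near the origin. The linear function in (2.2) is then zero, and $g$ is even near the origin. But $f^*$ is positive on an open cone about the positive $u_4$-axis and negative on the opposite cone. This contradicts weak recovery. ∎

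## 5. Discussion and Future Directions

One hidden layer almost surely recovers a random deep classifier in the plane, but for $d\ge3$ it need not. Near a point, almost sure recovery survives one dimension further. Several questions remain open.

- Lemma 3.6 is proved by duality and gives no bound on the width $N^*$. It would be useful to bound $N^*$ in terms of the geometry of the decision boundary.
- Theorem 3.4 shows that zero excess risk is not attained. It gives no lower bound on $\inf_{g\in\mathcal S_N}\mathcal E(g)$, which we have not shown to be positive.
- We have not estimated the failure probability for $d\ge3$. We expect it to tend to one for wide Gaussian teachers, given that both labels are predicted on $\mathcal X$.
- We do not know whether local conditions together with identities like (3.7) characterize the shallow regions of $\mathbb R^3$.

## 6. Appendix

### 6.1. Proof of Lemma 3.1

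For a set $A$ of hidden units, replace $\sigma$ by the identity at the units of $A$ and by zero at all others. The pre-activations and the output become affine functions $z_i^A$ and $f^A$, whose linear parts depend only on the weights.

Fix the weights, the set $A$, and a set $I$ of hidden units. The map from the biases to the constant terms of $(z_i^A)_{i\in I}$ and $f^A$ is linear. It is onto, being triangular with unit diagonal in the biases of $I$ and of the output. If the linear parts of these functions are dependent, a common zero confines the constant terms to a proper subspace. There are finitely many pairs $(A,I)$. So by Fubini's theorem, almost surely every such family with a common zero has independent linear parts.

At a zero $v$ of $f^*$, let $A$ be the set of units that are positive at $v$. Let $I=\{1,\ldots,k\}$ be the set of vanishing units, ordered by layer. Then $u_0=f^A$ and $u_i=z_i^A$ vanish at $v$. They are therefore independent, and $k+1\le d$.

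The other units keep their signs near $v$, which gives the stated formulas. The coefficient $c_i$ is the sum of the products of weights over all paths from unit $i$ to the output with intermediate units in $A$. The coefficient $l_{ij}$ is the corresponding sum over paths from $j$ to $i$.

For $k=2$, the number $c_1+c_2l_{21}$ is the sum over paths from unit $1$ through $A\cup\{2\}$. Since $u_0$ is nonconstant, $A$ meets every hidden layer. Each of the three sums in question is thus a nonempty sum of distinct monomials in the weights. There are finitely many such polynomials, and almost surely none of them vanishes. ∎

### 6.2. Proof of Corollary 3.3

By Lemma 3.1, $f^*$ changes sign at each of its zeros and is locally shallow there. So $G=G^{f^*}$ is a polygonal region with $s_G=\operatorname{sgn}f^*$, and it satisfies statement 2 of Theorem 3.2. This gives $N^*$.

The rate follows by a standard argument. No linear piece of $f^*$ is identically zero, so $\mathbb Q\{x\in\mathcal X:|p-q|\le t\}\le Ct$ for all $t>0$. Put $D(g)=\mathbb P(x\in G^g\triangle G)$. Then $D(g)\le C(t+\mathcal E(g)/t)$ for all $t>0$, and hence $D(g)\le C\mathcal E(g)^{1/2}$.

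On $m$ points, the networks in $\mathcal S_N$ have at most $(m+1)^{3N}$ activation patterns. For each pattern the outputs are linear in $3N+1$ real quantities. So $\mathcal S_N$ produces at most $(m+1)^{6N+1}$ labelings.

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of events with growth function $\pi$, it implies that with probability at least $1-1/n$, every event $B$ in the class satisfies
$$|\mathbb P_nB-\mathbb PB|\le C\big(\sqrt{\xi\,\mathbb PB}+\xi\big),\qquad\xi=\frac{\log(8n\,\pi(2n))}{n}.$$

Apply this to the events that $g$ errs while the Bayes classifier is correct, and to the reverse events. Here $\xi\le CN\log n/n$. Since $\mathcal S_N$ contains the Bayes classifier, the empirical excess risk of $\hat g_n$ is nonpositive. With probability at least $1-2/n$, therefore,
$$\mathcal E(\hat g_n)\le C\big(\sqrt{\xi D(\hat g_n)}+\xi\big)\le C\big(\xi^{1/2}\mathcal E(\hat g_n)^{1/4}+\xi\big).$$
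As $\mathcal E\le1$, this gives $\mathcal E(\hat g_n)\le C\xi^{2/3}$, and the bound in expectation follows. ∎

### 6.3. Students with Two Hidden Layers

Let a simplex $T$ have barycentric coordinates $\lambda_0,\ldots,\lambda_d$. Adapting the construction of Safran, Reichman and Valiant (2023), put
$$\phi_T=\sum_i\sigma\Big(\lambda_i-\sum_j\sigma(\lambda_i-\lambda_j)\Big).$$
Each term is at most $\sigma(\min_j\lambda_j)$, with equality for a minimizing index $i$. So $\phi_T$ is positive in the interior of $T$ and zero elsewhere.

For any teacher in any dimension, triangulate $\mathcal X$ so that the interior of each simplex $T$ has a single Bayes label $y_T$. Then $\sum_Ty_T\phi_T$ has two hidden layers and zero excess risk.
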